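# Equal loads in unbalanced allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$, and place each of $m$ balls in the fullest of $d$ bins sampled from $n$. Redlich described this process by differential equations for $m=O(n^{4/3})$, and showed that most pairs of bins are tied with probability $O(1/\sqrt{\log n})$ when $m\gg n^2\log n$. We determine how far these results can be improved as $n$ and $m/n$ tend to infinity. For loads away from the two ends of their range, every fixed number of bins have asymptotically independent loads, with point probabilities given by her equations, if and only if $m=o(n^3)$. For $m=o(n^{\max\{3,d\}})$, the probability that two given bins are tied is asymptotic to $n/(2m)$ if $d=2$, to $(n/12m)\log(m/n)$ if $d=3$, and to $c_d(n/m)^{2/(d-1)}$ if $d\ge4$. For $m=o(n^3)$ we also find the largest number of bins sharing one load, again away from the ends.

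## 1 Introduction

Picture a market in which each customer looks at two stalls and buys from the one that has sold more. Popular stalls pull ahead, and eventually each stall has its own place in a ranking. Long before that, many stalls have exactly the same sales. How many, and for how long?

Redlich [9] studied this process under the name GREEDY, with $m$ balls for the customers and $n$ bins for the stalls. Ties cause the slack in her estimates for sets of bins, and the last part of her paper is devoted to bounding them. Here we give matching upper and lower bounds, with the leading constants.

Our main tool is a local limit theorem. Call a load a *bulk* load if it stays away from both ends of the range $[0,dm/n]$. Every ball is placed by comparing bins, yet the bulk loads of a few given bins behave like independent samples, down to their exact values, whenever $n\ll m\ll n^3$. We also prove that this fails as soon as $m$ has order $n^3$. Table 1 summarizes the consequences.

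**Table 1.** Comparison for fixed $d$. Redlich's last two bounds assume $m\gg n^2\log n$ and exclude $\delta n$ bins.

| | Redlich [9] | Here, for bulk loads and $n\ll m\ll n^3$ |
|---|---|---|
| Differential equations for expected counts | $m=O(n^{4/3})$ | valid throughout; false for $m\ge Cn^3$ |
| Probability that two bins are tied | $O(1/\sqrt{\log n})$ | $\Theta(n/m)$ |
| Most bins with one load | at most about $n/(\log n)^{1/4}$ | found asymptotically; equal to $2$ for $m\gg n^{5/2}$ |

The second section fixes notation and reviews related work. The third locates the bin of each rank. The fourth proves the local limit theorem and shows that its range is optimal. Ties are counted in the fifth section, and the last lists what remains open.

## 2 Definitions and background

Throughout, $d\ge2$ is fixed, $t=m/n$ and $\gamma=1/(d-1)$. The load of bin $B_i$ after $u$ balls is $b_i(u)$, and $\mathcal F_u$ is the history up to that time. An omitted time argument means time $m$. Positive constants $c,C$ may change from line to line, and depend only on $d$ and on parameters declared fixed. We write $x\ll y$ for $x=o(y)$, and $(x)_K=x(x-1)\cdots(x-K+1)$.

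**Definition 1.** GREEDY$(m,n,d)$ starts with $n$ empty bins. Each of $m$ balls samples $d$ bins independently and uniformly, and enters a fullest sampled bin, with ties broken uniformly.

Let $N_j(u)$ be the number of bins with load at most $j$, and let $y_k$ be the number with final load exactly $k$.

**Definition 2.** Fix $0<\alpha<\beta<d$. The *bulk* is the interval $[\alpha t,\beta t]$. A *string* is a set of equally loaded bins, and $L=\max_{\alpha t\le k\le\beta t}y_k$ is the length of the longest string in the bulk.

As in [9], it helps to sort the loads, say as $\lambda_1(u)\le\dots\le\lambda_n(u)$, ordering tied bins at random. Ball $u$ enters the bin of rank $\xi_u$, where the $\xi_u$ are independent and
$$\Pr(\xi_u=r)=p_r=\frac{r^d-(r-1)^d}{n^d}\le\frac dn .$$
Given the sorted loads at any one time, the labels of the bins are uniformly permuted. Put
$$\ell_r=mp_r,\qquad R(x)=n\Big(\frac{x}{dt}\Big)^{\gamma},\qquad H(x)=\frac{R(x)}{\sqrt x},$$
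$$f(x)=\gamma d^{-\gamma}x^{\gamma-1},\qquad \rho(x)=\frac{f(x/t)}{t}=\frac{R'(x)}n .$$
From $p_r=dn^{-d}\int_0^1(r-s)^{d-1}ds$ we get
$$r-1\le R(\ell_r)\le r,\qquad \frac{p_{r'}}{p_r}\ge\frac{r'}r\ \ (r\le r'),\qquad \frac{p_{r'}}{p_r}\le1+C\,\frac{r'-r}{r}\ \ (r\le r'\le2r).\tag{1}$$
Thus $R(k)$ predicts the rank of a bin with load $k$, and about $H(k)$ bins should have loads within $\sqrt k$ of $k$. In the bulk $H(k)=\Theta(n/\sqrt t)$, which diverges exactly when $m\ll n^3$.

GREEDY reverses the rule of Azar, Broder, Karlin and Upfal [2]. Using Wormald's method [11], Redlich [9, Theorem 4] compares $y_k/n$ with the solution of
$$z_k'=2\Big(\sum_{j<k}z_j\Big)^d-\Big(\sum_{j<k-1}z_j\Big)^d-\Big(\sum_{j\le k}z_j\Big)^d,\qquad z_k(0)=\mathbf 1_{k=0}.$$
We need only the consequence that $\mathbb Ey_k/n\to z_k(t)$ for fixed $k$ and $t$. Her bounds on ties and strings are Corollaries 15 and 16 of [9]. We know of no later published improvement of them.

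Several related models have been studied. Analytis, Gelastopoulos and Stojic [1] treat the eventual ranking for a fixed number of competitors, and Van Peski [10] analyzes an exactly solvable model whose rates are geometric in the rank. Jourdain and Malrieu [6] couple $n$ rank-based diffusions to independent ones with mean square error $O(t^2/n)$. Kolliopoulos, Larsson and Zhang [7] obtain Poisson limits for the extremes of mean-field diffusions at a fixed time. Closest to our threshold is the work of Flack, Le Doussal, Majumdar and Schehr [3]. For a diffusion analogous to $d=2$, they find that a gas turns into a crystal on a time scale corresponding to $m=\Theta(n^3)$. These results do not give point probabilities for GREEDY.

We borrow two techniques. The exponential change of variables in Section 3 is an approximate Hopf–Cole transform, whose use for particle systems goes back to Gärtner [5]. Section 4 adapts the standard Duhamel method for heat kernels with drift.

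Besides the Chernoff–Bernstein bounds, we use three classical facts.

- A martingale with increments at most $b$ in size and total conditional variance at most $v$ moves by $x$ or more with probability at most $2\exp(-x^2/(2v+2bx))$ (Freedman [4]).
- A function of $m$ independent variables, each able to change it by at most $2$, deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/2m)$ (McDiarmid [8]).
- Binomial or Poisson point probabilities with variance $v$ differ from the matching normal density by at most $C/v$ (the local central limit theorem).

## 3 Loads of ranked bins

This section shows that $\lambda_r$ stays near $\ell_r$. The first estimate has error $O(1+\sqrt{\ell_r})$ and holds for all parameters, provided loads are truncated at $\ell_n$.

**Lemma 3.** *For all $n,m,r$ and $x\ge0$,*
$$\Pr\Big(\max_{m/2\le u\le m}\Big|\sqrt{\min\{\lambda_r(u),up_n\}}-\sqrt{up_r}\Big|\ge x\Big)\le Ce^{-x/2}.$$

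*Proof.* We count the bins on the wrong side of $up_r$ and bound this count in terms of itself. Let
$$Y_r^+(u,w)=\#\{i\le r:\lambda_i(u)\ge up_r+w\},\qquad Y_r^-(u,w)=\#\{i\ge r:\lambda_i(u)\le up_r-w\}.$$
Let $a\le n$ be the least number such that $\mathbb EY_r^\pm(u,1)\le a(1+r/\sqrt{up_r})$ for both signs, all $r$ and all $u\ge1$. Put $h_r=1+r/\sqrt{\ell_r}$.

Suppose $\ell_r\ge1$, and let $\theta=\ell_r^{-1/2}$. Define $\psi(x)=e^{\theta(x-2)}-1-\theta(x-2)$ for $x\ge2$, and $\psi(x)=0$ otherwise. According to the sign, let
$$\Psi(u)=\sum_{i\le r}\psi(\lambda_i(u)-up_r)\qquad\text{or}\qquad\Psi(u)=\sum_{i\ge r}\psi(up_r-\lambda_i(u)).$$
Since $\psi$ is nondecreasing, re-sorting after a ball is placed can only decrease $\Psi$. For the same reason, the expectation of term $i$ can only increase if its chance $p_i$ of receiving the ball is replaced by $p_r$. The argument of $\psi$ then takes a step of mean zero, size at most $1$ and variance at most $p_r$.

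Within distance $1$ of $x$ we have $\psi''\le C\theta^2(\psi(x)+\mathbf 1_{x\ge1})$. Since $p_r\theta^2=1/m$,
$$\mathbb E[\Psi(u+1)\mid\mathcal F_u]\le(1+C/m)\Psi(u)+(C/m)Y_r^\pm(u,1).$$
As $\Psi(0)=0$, optional stopping gives $\mathbb E\Psi(T)\le(C/m)\sum_{u<m}\mathbb EY_r^\pm(u,1)\le Cah_r$ for every stopping time $T\le m$. Hence
$$\mathbb EY_r^\pm(T,x\sqrt{\ell_r})\le Cae^{-x}h_r\qquad(\ell_r\ge1,\ x\ge3).\tag{2}$$

Next we bound $a$. Take any $m,r$, a large constant $M$, and $j=\lceil Mr/\sqrt{\ell_r}\rceil\le Mh_r$.

- If $\ell_r<1$ or $r+j>n$, then $Y_r^-(m,1)\le j$. Otherwise let $r'=r+j$. By (1), $\ell_{r'}\ge\ell_r+M\sqrt{\ell_r}$ and $h_{r'}\le(1+M)h_r$. In particular $Y_r^-(m,1)\le j+Y_{r'}^-(m,\sqrt{M\ell_{r'}/2})$.
- If $j\ge r/2$, then $Y_r^+(m,1)\le2j$. Otherwise $\ell_r>4M^2$, and we let $r'=r-j$. By (1), $1\le\ell_{r'}\le\ell_r-M\sqrt{\ell_r}$ and $h_{r'}\le Ch_r$. In particular $Y_r^+(m,1)\le j+Y_{r'}^+(m,M\sqrt{\ell_{r'}})$.

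Applying (2) to $r'$ gives $a\le2M+CMe^{-\sqrt{M/2}}a$. For large $M$ this forces $a\le4M$.

To prove the lemma we may assume that $x$ is large. A downward deviation requires $\ell_r\ge x^2$, and an upward one requires $\sqrt{\ell_r}+x\le\sqrt{\ell_n}$. In the upward case we may also assume $\ell_r\ge1$: otherwise replace $r$ by the first rank with this property, which changes $x$ by $O(1)$.

Let $j=\lfloor r/\sqrt{\ell_r}\rfloor$ and $r'=r\pm j$, with the sign of the deviation. By (1), $r'\in[1,n]$, $|\sqrt{\ell_{r'}}-\sqrt{\ell_r}|\le C$ and $h_{r'}\le C(j+1)$. At the first time $T\in[m/2,m]$ of the deviation, all $j+1$ ranks between $r$ and $r'$ are counted by $Y_{r'}^\pm(T,(x-C)\sqrt{\ell_{r'}}/2)$. Markov's inequality and (2) finish the proof. ∎

To obtain leading constants we need an error $o(\sqrt{\ell_r})$. This is available when many bins lie within $\sqrt{\ell_r}$ of one another.

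**Lemma 4.** *Fix $\delta>0$. Let $r\le(1-\delta)n$, $\ell=\ell_r$ and $\omega=\min\{\sqrt\ell,r/\sqrt\ell\}$. Then*
$$\Pr\big(|\lambda_r(m)-\ell|>C\omega^{-1/400}\sqrt\ell\big)\le C\exp(-\omega^c).$$

*Proof.* We find an exponential of the load profile that evolves almost linearly. Assume $\omega$ is large, and put
$$q=p_r,\qquad\theta=\frac{d-1}r,\qquad\varepsilon=\omega^{-1/40},\qquad A=\varepsilon^{-1/4},\qquad u_0=\lceil\varepsilon m\rceil .$$
Since $r\ge\omega^2$, both $q$ and $\theta$ are at most $d/\omega^2$. At time $u$, and for $j\in\mathbb Z$, write $w_j=\theta(N_j(u)-r)$ and $\chi_j=|j-uq|/\sqrt\ell$.

*A rough profile.* Let $h=\lceil r/\sqrt\ell\rceil$, and consider the ranks $i=r+xh\in[1,n]$ with $x\in\mathbb Z$. For $u\in[u_0,m]$, (1) gives
$$|up_i-uq|\ge\varepsilon|x|\sqrt\ell,\qquad\Delta_i:=|\sqrt{up_i}-\sqrt{uq}|\ge c\sqrt{\varepsilon|x|}.$$
Call time $u$ *good* if all these ranks satisfy
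$$\big|\sqrt{\min\{\lambda_i(u),up_n\}}-\sqrt{up_i}\big|\le A+\Delta_i/2 .$$
Sum Lemma 3 over $x$ and over dyadic time intervals. All times in $[u_0,m]$ are good, except with probability $C\varepsilon^{-2}e^{-A/2}$.

Let $u$ be good. If $|x|\ge CA^2/\varepsilon$, then $\Delta_i\ge4A$, so $\operatorname{sign}(x)(\lambda_i-uq)\ge\varepsilon|x|\sqrt\ell/16$. Inverting this relation gives
$$|w_j|\le C\varepsilon^{-2}(1+\chi_j)/\sqrt\ell\qquad\text{for all }j.\tag{3}$$
The two ranks with $x=\pm\lceil A\rceil$ lie in $[1,n]$ and have $\Delta_i\le CA$. The truncation does not affect them, since $\sqrt{up_n}-\sqrt{uq}\ge c\sqrt{\varepsilon\ell}\gg A$. Their loads are therefore within $CA\sqrt{uq}$ of $uq$, and
$$\pm w_j\ge A/\sqrt\ell\qquad\text{whenever}\quad\pm(j-uq)>CA\sqrt{uq}.\tag{4}$$

*The change of variables.* Define
$$V_j(u)=\sum_{i\le j}N_i(u)-rj+\#\{v\le u:\xi_v\le r\},\qquad Z_j(u)=e^{-\theta V_j(u)}.$$
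Then $V_j-V_{j-1}=N_j-r$ and $Z_{j-1}=e^{w_j}Z_j$. One step changes $V_j$ by $\mathbf 1_{\xi\le r}-\mathbf 1_{\xi\le N_j}$. Put $\phi_j=(N_j^d-r^d)/n^d$. The change equals $-\operatorname{sign}\phi_j$ with probability $|\phi_j|$, and is zero otherwise.

The choice of $\theta$ makes $\theta\phi_j$ agree with $q(e^{w_j}-1)$ to second order:
$$\theta\phi_j=q\,(1+O(1/r))\big(w_j+w_j^2/2+O(|w_j|^3e^{|w_j|})\big).$$
Consequently
$$\mathbb E[Z_j(u+1)\mid\mathcal F_u]=(1-q)Z_j+qZ_{j-1}+O\big(q(|w_j|/r+|w_j|^3)e^{|w_j|}Z_j\big).\tag{5}$$

*An approximate martingale.* Let $g_s$ be the mass function of $\mathrm{Bin}(s,q)$. Fix an integer $k$ with $|k-\ell|\le\sqrt\ell$, and set
$$M(u)=\sum_jZ_j(u)g_{m-u}(k-j),\qquad M'(u)=\sum_jZ_j(u)g_{m-u-1}(k-j).$$
Then $M(m)=Z_k(m)$, and $M'(u)\le2M(u)$ for $u<m$. Without the error term in (5), $M$ would be a martingale.

Let $u<m$ be good, and let $\pi$ be the probability distribution proportional to the terms of $M'(u)$. By (4) and the unimodality of the binomial, once $\chi_j>CA$ each further step away from $uq$ multiplies $\pi_j$ by at most $e^{-1/\sqrt\ell}$. Thus $\pi(\chi>CA+x)\le Ce^{-x}$, and (3) yields
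$$\sum_j\pi_j|w_j|^be^{|w_j|}\le C(\varepsilon^{-3}/\sqrt\ell)^b\qquad(b=1,3).$$
Put $\eta=M(u+1)/M(u)-1$. By (5) and $q=\ell/m$,
$$|\mathbb E[\eta\mid\mathcal F_u]|\le C\varepsilon^{-9}/(m\omega)\le C\omega^{-3/4}/m .$$
Comparing $M(u+1)$ with $M'(u)$ term by term shows that $\eta$ is within $C\theta$ of its conditional mean. With Jensen's inequality, the same comparison gives
$$\operatorname{Var}(\eta\mid\mathcal F_u)\le C\theta^2\sum_j\pi_j|\phi_j|\le C\omega^{-3/4}/m .$$
So at good times $\log(1+\eta)$ is $O(\omega^{-3/4})$, and its conditional mean and variance are $O(\omega^{-3/4}/m)$. Apply Freedman's inequality to its sum over the good times. Except with probability $C\exp(-\omega^c)$, all times are good and
$$|\log M(m)-\log M(u_0)|\le\omega^{-1/4}.\tag{6}$$

*The initial value.* Normalize $(Z_j(u_0))_j$ to a probability distribution. By (4) this is possible, and the mean of $\chi_j$ under it is at most $C(A\sqrt\varepsilon+1/A)\le C\varepsilon^{1/4}$. The local central limit theorem gives
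$$\sqrt{2\pi\ell}\;g_{m-u_0}(k-j)=e^{-(k-\ell)^2/2\ell}+O(\varepsilon+\chi_j).$$
Together with (6), this shows that
$$\theta V_k(m)=B+(k-\ell)^2/2\ell+O(\varepsilon^{1/4}),$$
where the random number $B$ does not depend on $k$.

Use this for $k_0=\lfloor\ell\rfloor$ and $k_\pm=k_0\pm\lceil\varepsilon^{1/10}\sqrt\ell\rceil$. Since $\varepsilon^{1/5}\gg\varepsilon^{1/4}$, both $V_{k_-}$ and $V_{k_+}$ exceed $V_{k_0}$. The increments $N_j-r$ of $V$ are nondecreasing, so $N_{k_-}<r<N_{k_+}$. Hence $k_-<\lambda_r\le k_+$. ∎

## 4 Loads of individual bins

We now pass from ranks to named bins, and from approximate loads to exact ones. We first state the local limit theorem, then prove it with the help of a lemma, and finally show where it fails.

**Theorem 5.** *Fix $\delta\in(0,1)$. There is $c>0$ with the following property. Let $k_1,\dots,k_K$ be integers in $[1,(1-\delta)dt]$, not necessarily distinct, and let $\omega=\min_i\min\{\sqrt{k_i},H(k_i)\}$. As $\omega\to\infty$,*
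$$\Pr(b_1=k_1,\dots,b_K=k_K)=(1+O(\omega^{-c}))\prod_{i=1}^K\rho(k_i)$$
*in each of these cases:*

*(a) $K$ is fixed;*

*(b) $n^\delta\le t\le n^{2-\delta}$ and every $k_i\ge\delta t$, uniformly for $K\le n^c$.*

We will compare these $K$ bins with bins that receive balls at constant rates. For now assume only $1\le k_i\le\ell_n$ and $n\ge2dK$. Put
$$X_u=(b_1(u),\dots,b_K(u)),\quad k=(k_1,\dots,k_K),\quad q=k/m,\quad Q=\sum_iq_i\le\tfrac12,$$
$$\|x\|=\sum_i|x_i|/\sqrt{k_i},\qquad\kappa=\prod_i\sqrt{k_i},\qquad W_u(x)=e^{-\|x-uq\|}.$$
Let $\hat p_i(v)$ be the conditional probability that ball $v+1$ enters $B_i$. It is the average of $p_r$ over the ranks tied with $B_i$. Set $D_v=\max_i\sqrt{k_i}\,|\hat p_i(v)/q_i-1|$.

Write $\mathrm{Po}_\mu$ for the Poisson mass function with mean $\mu$. The multinomial mass function for $s$ trials with probabilities $q_1,\dots,q_K$ is
$$G_s(z)=\frac{\mathrm{Po}_{s(1-Q)}(s-\sum z_i)}{\mathrm{Po}_s(s)}\prod_i\mathrm{Po}_{sq_i}(z_i),\tag{7}$$
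and the fraction is bounded by an absolute constant. Exponential tilting by $\pm2/\sqrt\nu$ gives
$$\mathrm{Po}_\mu(z)\le C\mu^{-1/2}e^{-2|z-\mu|/\sqrt\nu}\qquad(\nu\ge\max\{1,\mu\}).\tag{8}$$

With $z=x-X_v$, we have
$$\mathbb E[G_{s-1}(x-X_{v+1})\mid\mathcal F_v]-G_s(z)=\sum_i(\hat p_i(v)-q_i)\big(G_{s-1}(z-e_i)-G_{s-1}(z)\big),$$
$$q_i\big(G_{s-1}(z-e_i)-G_{s-1}(z)\big)=\frac{G_s(z)}s\Big(z_i-sq_i+\frac{q_i}{1-Q}\sum_j(z_j-sq_j)\Big).$$
Since $\sum_i\sqrt{k_ik_j}/m\le1/2$, the first expression is at most $D_v\Gamma_s(z)$ in size, where $\Gamma_s(z)=2G_s(z)\|z-sq\|/s$. Telescoping gives, for $u_0\le u$,
$$\big|\Pr(X_u=x)-\mathbb EG_{u-u_0}(x-X_{u_0})\big|\le\sum_{v=u_0}^{u-1}\mathbb E\big[D_v\Gamma_{u-v}(x-X_v)\big].\tag{9}$$

Finally, define a smoothed count of ranks,
$$\bar H(x)=\sum_r\big(1+|\sqrt{\ell_r}-\sqrt x|\big)^{-3},\qquad\text{and}\qquad\Phi=\prod_i\frac{\bar H(k_i)}{n\sqrt{k_i}}.$$
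For $x\ge1$,
$$\bar H(x)\le C(1+H(x)),\qquad\sum_{x\le j<2x}\bar H(j)\le C\sqrt x\,(1+R(x)).\tag{10}$$
For the first bound, (1) shows that at most $C(1+H(x))(1+|i-\sqrt x|)$ ranks have $\sqrt{\ell_r}\in[i,i+1)$. For the second, a rank contributes at most $C\sqrt x\min\{1,(x/\ell_r)^{3/2}\}$, and at most $2^iR(x)+1$ ranks have $\ell_r\le2^ix$ when $i\ge0$.

**Lemma 6.** *Fix $K$, and let $n\ge2dK$ and $1\le k_i\le\ell_n$. For every $x$ and every integer $1\le S\le m/4$,*
$$\Pr(X_m=x)\le C\Phi e^{\|x-k\|},\qquad\big|\Pr(X_m=k)-\mathbb EG_S(k-X_{m-S})\big|\le C(S/m)^{1/4}\Phi .$$

*Proof.* The idea is to bound moments of $D_v$ and then use (9) to bound the point probabilities in terms of themselves. Let $\zeta=2K+2$. We claim that for $m/2\le v\le m$, and any event $\mathcal E$ determined by the sorted loads at time $v$,
$$\mathbb E\big[(1+D_v)^\zeta W_v(X_v);\mathcal E\big]\le C\kappa\Phi\Pr(\mathcal E)^{1/2}.\tag{11}$$
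By symmetry of the labels, and convexity within each string, the left side is at most $\mathbb E[\prod_i\Sigma_i;\mathcal E]/(n)_K$, where
$$\Sigma_i=\sum_r\big(1+|\ell_r-k_i|/\sqrt{k_i}\big)^\zeta e^{-|\lambda_r(v)-vq_i|/\sqrt{k_i}}.$$
Put $x_r=|\sqrt{\ell_r}-\sqrt{k_i}|$. The first factor of term $r$ is at most $(1+x_r)^{2\zeta}$. By Lemma 3 and $q_i\le p_n$, the second is at most $e^{-x_r/5}$, except with probability $Ce^{-x_r/6}$. So $\Sigma_i$ has $L^{2K}$ norm at most $C\bar H(k_i)$, and Hölder's inequality gives (11).

By (7) and (8),
$$G_s(z)\le C\kappa^{-1}(m/s)^{K/2}e^{-2\|z-sq\|}\qquad(1\le s\le m).\tag{12}$$
Hence $\tilde\Gamma_s(z)=\Gamma_s(z)e^{\|z-sq\|}$ is at most $C(s\kappa)^{-1}(m/s)^{K/2}$. Under $G_s$, the quantities $\|z-sq\|^2$ and $e^{2\|z-sq\|}$ have means $O(s/m)$ and $O(1)$. Thus $\sum_z\tilde\Gamma_s(z)\le C/\sqrt{sm}$ by Cauchy–Schwarz. Interpolating, the norm of $\tilde\Gamma_s$ with exponent $\zeta/(\zeta-1)$ is at most $C\kappa^{-1/\zeta}m^{-1}(m/s)^{3/4}$.

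Let $\mu_u=\max_xW_u(x)\Pr(X_u=x)/\Phi$. Multiply (9) by $W_u(x)$, and use
$$W_u(x)\le W_v(X_v)\,e^{\|x-X_v-(u-v)q\|}.$$
Apply Hölder's inequality with exponents $\zeta$ and $\zeta/(\zeta-1)$ to the measure $W_v(X_v)\,d\Pr$. For $u-S\ge m/2$, (11) gives
$$\frac{W_u(x)}\Phi\big|\Pr(X_u=x)-\mathbb EG_S(x-X_{u-S})\big|\le C(S/m)^{1/4}\max_{u-S\le v<u}\mu_v^{1-1/\zeta}.\tag{13}$$
Also $W_u(x)\,\mathbb EG_S(x-X_{u-S})\le C(m/S)^{K/2}\Phi$, by (11) and (12).

Let $m_0=\lceil m/2\rceil$ and
$$M=\max_{m_0\le u\le m}\Big(\frac{u-m_0+1}m\Big)^{K/2}\mu_u .$$
The term $u=m_0$ is bounded, since (11) gives $\mu_{m_0}\le C\kappa\le Cm^{K/2}$. For $u>m_0$, take $S=\lceil(u-m_0)/2\rceil$ in (13). We obtain $M\le C+CM^{1-1/\zeta}$, so $M\le C$. Thus $\mu_v\le C$ for $3m/4\le v\le m$. This gives the first assertion, and (13) gives the second. ∎

*Proof of Theorem 5.* Lemma 4 describes the loads shortly before time $m$, and the remaining balls smooth out its error. Let $S=\lfloor\omega^{-1/800}m\rfloor$, $\sigma=S/m$ and $u_0=m-S$. Note that $n\ge\omega^2$. In both cases we may assume $K\le\sigma^{-1/2}$, and the constants up to (14) do not depend on $K$.

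For each $i$, apply Lemma 4 at time $u_0$ to $O(\sigma^{-2})$ ranks, spaced about $\sigma^2H(k_i)$ apart, that cover the interval $R(k_i)\pm10H(k_i)$. By monotonicity in the rank, we get an event $\mathcal E$, determined by the sorted loads at time $u_0$, on which
$$N_x(u_0)=R(xm/u_0)+O(\sigma^2H(k_i))\qquad\text{for }|x-u_0q_i|\le2\sqrt{k_i}.$$
It fails with probability at most $C\exp(-\omega^{c_1})$ for a constant $c_1>0$. On $\mathcal E$, any $j$ consecutive loads within $\sqrt{k_i}$ of $u_0q_i$ are held by
$$n\rho(k_i)\big(j(1+O(\sigma))+O(\sigma^2\sqrt{k_i})\big)$$
bins in total.

Let $F_i(x)=\mathrm{Po}_{\sigma k_i}(k_i-x)$ for $|x-u_0q_i|\le\sqrt{k_i}$, and $F_i(x)=0$ otherwise. This function is unimodal, its sum is $1-O(\sigma)$ by Chebyshev's inequality, and its maximum is at most $C(\sigma k_i)^{-1/2}$. Integrating the last count over its level sets gives
$$\sum_rF_i(\lambda_r(u_0))=(1+O(\sigma))\,n\rho(k_i)\qquad\text{on }\mathcal E.$$
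Removing any $K$ terms does not change this estimate, since each is at most $Cn\rho(k_i)/(\omega\sqrt\sigma)$.

Let $\mathcal I$ be the event that $|b_i(u_0)-u_0q_i|\le\sqrt{k_i}$ for all $i\le K$. On $\mathcal I$, the fraction in (7) for $G_S(k-X_{u_0})$ is $1+O(Q+S^{-1/2}+K^2t/S)=1+O(\sigma)$. Averaging over the labels, we find
$$\mathbb E\big[G_S(k-X_{u_0});\mathcal E\cap\mathcal I\big]=(1+O(\sqrt\sigma))\prod_i\rho(k_i).\tag{14}$$

*Case (a).* By (7) and (8) with $\nu=\sigma k_i$, we have $G_S(k-X_{u_0})\le C\kappa^{-1}\sigma^{-K/2}W_{u_0}(X_{u_0})$, with an extra factor $e^{-1/\sqrt\sigma}$ off $\mathcal I$. By (11), the part of the expectation omitted from (14) is at most
$$C\sigma^{-K/2}\big(e^{-1/\sqrt\sigma}+\Pr(\mathcal E^c)^{1/2}\big)\Phi=O(\sigma\Phi).$$
By (10), $\Phi\le C\prod_i\rho(k_i)$. Lemma 6 now proves (a), with relative error $O(\sigma^{1/4})$.

*Case (b).* Here $\omega=\Omega(n^{\delta/2})$, $m\le n^3$ and $\prod_i\rho(k_i)\ge e^{-CK\log n}$. Fix a sufficiently small $c$, put $\Lambda=\lfloor n^{2c}\rfloor$, and call a quantity *negligible* if it is $O(\exp(-n^{3c/2}))$. The part omitted from (14) is at most $\Pr(\mathcal E^c)+Ce^{-1/\sqrt\sigma}$, which is negligible. It remains to replace Lemma 6.

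Define $J_u(x)=\mathbb EG_{u-u_0}(x-X_{u_0})$ and
$$\mathcal B_j=\{(u,x):u_0\le u\le m,\ |x_i-uq_i|\le j\sqrt{k_i}\text{ for all }i\},$$
$$E_j=\max_{(u,x)\in\mathcal B_j}\big(\Pr(X_u=x)-2J_u(x)\big)_+ .$$
Apply Lemma 3 with deviation $\Lambda$ to every rank. Outside an event of negligible probability, $D_v\le C\Lambda$ whenever $(v,X_v)\in\mathcal B_\Lambda$.

Take $(u,x)\in\mathcal B_j$ with $j<\Lambda$. In (9), write $s=u-v$ and $z=x-X_v$. We always have $D_v\le Cn$ and $\Gamma_s\le2KG_s$. By Bernstein's inequality we may therefore assume, at negligible cost, that $|z_i-sq_i|\le\Lambda(\sqrt{sq_i}+1)$ for all $i$. Then $(v,X_v)\in\mathcal B_{j+1}$ and
$$\Gamma_s(z)\le\frac{2K\Lambda}s\Big(\sqrt{s/m}+\frac1\omega\Big)G_s(z).$$
Since $J_v*G_{u-v}=J_u$, it follows that
$$|\Pr(X_u=x)-J_u(x)|\le\eta\,(2J_u(x)+E_{j+1})+\tau,$$
where $\tau$ is negligible and $\eta=CK\Lambda^2(\sqrt\sigma+\omega^{-1}\log n)\le n^{-c}$.

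In particular $E_j\le\eta E_{j+1}+\tau$. As $E_\Lambda\le1$, the number $E_1$ is negligible. The last display at $(m,k)\in\mathcal B_0$, together with (14), proves (b). ∎

Apply part (a), with $K=1$, to $jm$ balls and $jn$ bins, and let $j\to\infty$. This shows that $z_k(t)=(1+O(k^{-c}))\rho(k)$ for large $k\le(1-\delta)dt$. So $\rho(k)$ and $z_k(t)$ are interchangeable in the bulk, and we can say exactly how long the differential equations describe it.

**Theorem 7.** *Let $n,t\to\infty$. The relations*
$$\Pr(b_1=k)\sim z_k(t),\qquad\Pr(b_1=k,\ b_2=k')\sim z_k(t)z_{k'}(t)$$
*both hold uniformly over bulk $k,k'$ if and only if $m=o(n^3)$. Moreover, there is a constant $C_0$ such that, if $m\ge C_0n^3$ and $n$ is large, some bulk $k$ has $\mathbb Ey_k\le nz_k(t)/2$.*

*Proof.* Sufficiency is Theorem 5. For necessity, we show that the loads fluctuate too little to be independent. Pass to a subsequence with $t\ge c_0n^2$. For $x$ in the bulk, (1) gives
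$$|\sqrt{\ell_r}-\sqrt x|\ge c\,(|r-R(x)|-1)\sqrt t/n .$$
By Lemma 3, $N_x-R(x)$ therefore has exponential tails. So $\operatorname{Var}N_x\le C_1$ throughout the bulk, where $C_1$ depends on $c_0$.

Let $Y$ count the bins with load in $(\alpha t,\alpha t+Bt/n]$, for a constant $B$. Then $\operatorname{Var}Y\le4C_1$. The two relations would give $\mathbb EY\to Bf(\alpha)$ and $\mathbb E(Y)_2\to(Bf(\alpha))^2$, and hence $\operatorname{Var}Y\to Bf(\alpha)$. This is impossible for large $B$.

For the last assertion, let $I$ be the middle third of an interval $[\ell_r,\ell_{r+1}]$ in the bulk. Its length is $\Theta(t/n)$, so $\sum_{k\in I}nz_k(t)\ge c$. By Lemma 3,
$$\sum_{k\in I}\mathbb Ey_k\le C\sum_i\exp\big(-c(1+|i-r|)\sqrt t/n\big),$$
which tends to zero as $t/n^2$ grows. ∎

## 5 Equally loaded bins

This section counts ties, first between two given bins and then among all bins in the bulk. Let $a_{-1}=0$, and let $a_k$ be the positive solution of
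$$a_k^d-\gamma a_k=a_{k-1}^d .$$

**Theorem 8.** *Let $n,t\to\infty$.*

*(a) If $m=o(n^3)$ and $j$ is an integer with $1\le j=o(t)$, then*
$$\Pr(b_1,b_2\text{ lie in the bulk and }|b_1-b_2|<j)\sim\frac{2j-1}t\int_\alpha^\beta f^2 .$$

*(b) If $m=o(n^{\max\{3,d\}})$, then*
$$\Pr(b_1=b_2)\sim\begin{cases}1/(2t),&d=2,\\ (\log t)/(12t),&d=3,\\ c_d\,t^{-2/(d-1)},&d\ge4,\end{cases}$$
*where $c_d=\sum_{k\ge0}(a_k-a_{k-1})^2$ is finite for $d\ge4$.*

*Proof.* Part (a) follows by summing Theorem 5. For (b) we must also control the two ends of the range. Let $T_k=n^2\Pr(b_1=b_2=k)$, and let $T$ be $n^2$ times the claimed value, with the factor $c_d$ omitted. Our assumptions give $T\to\infty$ and $T\ge cn^2/t$.

Lemma 6 gives $T_k\le C\bar H(k)^2/k$ for $1\le k\le\ell_n$, and $T_0\le C\bar H(1)^2$. By (10),
$$\sum_{x\le k<2x,\ k\le\ell_n}T_k\le C\big(H(x)^2+H(x)+x^{-1/2}\big)\qquad(x\ge1).\tag{15}$$
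The load $b_1$ is stochastically at most $\mathrm{Bin}(m,p_n)$, so it exceeds $\ell_n+C\sqrt{t\log t}$ with probability at most $t^{-2}$. Between $\ell_n$ and this value, use Lemma 6 with $k_1=k_2=\lfloor\ell_n\rfloor$. We get
$$\sum_{k>\ell_n}T_k\le t^{-1/2+o(1)}(1+n^2/t)+n^2/t^2=o(T).$$

If $d=2$, then $H(x)=n\sqrt x/(2t)$. Summing (15) over dyadic $x$, the loads below $\delta t$ contribute $O(\delta T+\sqrt T+1)$. The loads in $[(2-\delta)t,\ell_n]$ contribute $O(\delta T)$, as each has $T_k\le Cn^2/t^2$. Apply (a), with $f=1/2$, to the remaining loads, and let $\delta\to0$.

If $d=3$, then $H(x)=n/\sqrt{3t}\to\infty$ for every $x$. Theorem 5 gives $T_k\sim n^2/(12tk)$ uniformly for $\log t\le k\le t$. The other $k\le\ell_n$ have $T_k\le Cn^2/(t(k+1))$, and contribute $O(n^2t^{-1}\log\log t)=o(T)$.

If $d\ge4$, put $\nu=nt^{-\gamma}$, so that $1\ll\nu\ll n$. By (15), the loads in $(J,\ell_n]$ contribute $O(\nu^2J^{2\gamma-1}+\nu)$, and $2\gamma<1$. It is therefore enough to prove that $N_k/\nu\to a_k$ in $L^2$ for each fixed $k$. The same tail bound then shows that $c_d$ is finite.

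For $s\in(0,1]$ and $j\le k$, let $x_j(s)=N_j(\lfloor sm\rfloor)/\nu$ and $w_j=s^\gamma x_j$. Lemma 3 gives
$$\Pr(N_j(u)\ge r)=\Pr(\lambda_r(u)\le j)\le Ce^{-\sqrt{up_r}/2}.$$
So as $n\to\infty$, every moment of $w_j(s)$ is bounded by a constant independent of $s$. If $N_0(u)\le r\le n/2$, then at least $r$ of $\xi_1,\dots,\xi_u$ are at most $2r$. This has probability at most $u(2r/n)^d/r$, so
$$\Pr(w_0(s)\le1/B)\le2^dB^{1-d}+o(1).$$
For large $B$, and any fixed $s_0>0$, all of $w_0(s_0),\dots,w_k(s_0)$ thus lie in $[1/B,B]$ with probability close to one.

On this event the $x_j$ are bounded on $[s_0,1]$, since they are nonincreasing. Their drift per ball is $-(x_j^d-x_{j-1}^d)/m$, and their martingale parts have variance $O(1/\nu)$. By the inequalities of Doob and Gronwall, they stay within $o(1)$, in probability, of the solution of $x_j'=-(x_j^d-x_{j-1}^d)$ with the same initial values. In terms of $w$, that system is
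$$\frac{dw_j}{d\log s}=\gamma w_j-w_j^d+w_{j-1}^d .$$
By induction on $j$, every positive solution tends to $(a_0,\dots,a_k)$. Solutions preserve coordinatewise order, so the convergence is uniform over initial values in $[1/B,B]^{k+1}$. Letting $n\to\infty$, then $s_0\to0$, then $B\to\infty$, we get $N_k/\nu\to a_k$ in probability. The moment bounds give convergence in $L^2$. ∎

The three cases reflect where ties occur. With two choices they are spread evenly over the loads. With three, each dyadic range of loads contributes about equally. With four or more, almost all tied pairs consist of bins holding a bounded number of balls.

We turn to the longest string in the bulk.

**Theorem 9.** *Let $n,t\to\infty$, and put $\mu=f(\alpha)n/t$.*

*(a) If $m\le n^{2+o(1)}$, then $L/x_*\to1$ in probability, where $x_*>\mu$ solves*
$$x_*\log(x_*/\mu)-x_*+\mu=\log t .$$

*(b) If $n^2\ll m\ll n^3$, then for each fixed $K\ge2$,*
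$$\Pr(L<K)=e^{-\nu_K}+o(1),\qquad\nu_K=\frac{n^Kt^{1-K}}{K!}\int_\alpha^\beta f^K .$$

*Proof.* The counts $y_k$ have the factorial moments of independent Poisson variables. Indeed, put $\mu_k=n\rho(k)$, so that $\mu_k\le\mu$ in the bulk and $\mu_{\lceil\alpha t\rceil}\sim\mu$. For distinct bulk loads $k_j$, Theorem 5 gives
$$\mathbb E\prod_j(y_{k_j})_{K_j}\sim\prod_j\mu_{k_j}^{K_j}.\tag{16}$$
This holds uniformly when $\sum K_j$ is bounded. It also holds for $\sum K_j\le\log^3n$ when $n^{1/4}\le t\le n^{3/2}$.

For (a), fix a small $\varepsilon>0$. By passing to subsequences, it suffices to treat three cases.

*Case $t\le n^{1/4}$.* Here $x_*\sim\mu$. Adding the same unit vector to two sorted vectors and re-sorting cannot increase their $\ell^1$ distance. Changing one $\xi_u$ therefore changes $y_k$ by at most $2$. By McDiarmid's inequality, every bulk $y_k$ is within $\varepsilon\mu$ of its mean, except with probability $Ct\exp(-c\varepsilon^2n/t^3)=o(1)$. The means are given by (16).

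*Case $t>n^{1/4}$ and $\mu\gg\log n$.* Again $x_*\sim\mu$. Choose $K\le\log^2n$ with $\log n\ll K\ll\mu$. Markov's inequality for $\sum_k(y_k)_K$ gives
$$\Pr(L\ge(1+2\varepsilon)\mu)\le Ct(1+\varepsilon)^{-K}=o(1).$$
By (16) and Chebyshev's inequality, $y_{\lceil\alpha t\rceil}/\mu\to1$ in probability.

*Case $n^{-o(1)}\le\mu=O(\log n)$.* Let $I(x)=\int_\mu^x\log(s/\mu)\,ds$, so that $I(x_*)=\log t\sim\log n$. Then $x_*\to\infty$, $x_*=O(\log n)$, and $x_*/\mu$ is bounded away from $1$.

For the upper bound, take $K=\lceil x_*-\mu\rceil$. Comparing a sum with an integral gives $(x_*)_K\ge\mu^Ke^{I(x_*)}=\mu^Kt$. Markov's inequality then gives $\Pr(L\ge(1+\varepsilon)x_*)\le C(1+\varepsilon)^{-K}=o(1)$.

For the lower bound, take $K=\lfloor(1-2\varepsilon)x_*-\mu\rfloor$ and $x=(1-\varepsilon)x_*$. Let
$$Y=\sum_{\alpha t\le k\le\alpha t+t/\log^2n}(y_k)_K\,\mathbf 1\{(1-3\varepsilon)x_*\le y_k\le x\}.$$
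For these $k$ we have $\mu_k^K\sim\mu^K$. Under the law weighted by $(y_k)_K$, (16) shows that $y_k-K$ has mean $(1+o(1))\mu$ and variance $o(x_*^2)$. The indicator thus removes a vanishing fraction of the mean, and $\mathbb EY\sim\mu^Kt/\log^2n$. Since $I$ is convex,
$$(x)_K\le\mu^Ke^{I(x+1)}\le\mu^Kt^{1-\varepsilon/2}=o(\mathbb EY).$$
Dropping the indicators from the off-diagonal terms, (16) gives
$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+(x)_K\,\mathbb EY=(1+o(1))(\mathbb EY)^2 .$$
So $Y>0$, and hence $L\ge(1-3\varepsilon)x_*$, with high probability.

For (b), note that $\mu\to0$ and
$$\Big(1-\sum_j(y_{k_j}-K)\Big)\prod_j\binom{y_{k_j}}K\le\prod_j\mathbf 1\{y_{k_j}\ge K\}\le\prod_j\binom{y_{k_j}}K .$$
By (16), the number of bulk $k$ with $y_k\ge K$ has $i$th factorial moment $(1+o(1))\nu_K^i$ for each fixed $i$. Along a subsequence on which $\nu_K$ has a finite limit, this number is asymptotically Poisson. If $\nu_K\to\infty$, it is positive with high probability by Chebyshev's inequality. ∎

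Table 2 gives some values. For example, when $m=n^{2.3}$ the longest string in the bulk has exactly four bins with high probability. The bound in [9] allows about $n/(\log n)^{1/4}$.

**Table 2.** The longest string in the bulk, with high probability.

| Number of balls | $L$ |
|---|---|
| $n\ll m\ll n^2/\log n$ | $(1+o(1))f(\alpha)n^2/m$ |
| $m=\Theta(n^2)$ | $(1+o(1))\log n/\log\log n$ |
| $n^{2+1/K}\ll m\ll n^{2+1/(K-1)}$, with $K\ge2$ fixed | exactly $K$ |

## 6 Conclusion

For fixed $d$ and $n\ll m\ll n^3$, GREEDY produces ties in the bulk at the same asymptotic rate as independent sampling from its own load distribution. The bounds of [9] can be lowered to the values in Theorems 8 and 9 and no further. At $m=\Theta(n^3)$ the loads become too evenly spaced for independence to hold.

Three questions remain. We have not found the joint law of nearby loads when $m/n^3$ tends to a constant; the formulas of [3] may suggest an answer. Theorem 9 does not cover strings at the two ends of the range of loads. Finally, our constants depend on $d$, and it would be interesting to know how the threshold moves when $d$ grows with $n$.

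## References

[1] P. P. Analytis, A. Gelastopoulos and H. Stojic, *Ranking-based rich-get-richer processes*, arXiv:1910.01066.

[2] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, *Balanced allocations*, SIAM J. Comput. 29 (1999), 180–200.

[3] A. Flack, P. Le Doussal, S. N. Majumdar and G. Schehr, *Out of equilibrium dynamics of repulsive ranked diffusions: the expanding crystal*, arXiv:2301.08552.

[4] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975), 100–118.

[5] J. Gärtner, *Convergence towards Burgers' equation and propagation of chaos for weakly asymmetric exclusion processes*, Stochastic Process. Appl. 27 (1988), 233–260.

[6] B. Jourdain and F. Malrieu, *Propagation of chaos and Poincaré inequalities for a system of particles interacting through their cdf*, Ann. Appl. Probab. 18 (2008), 1706–1736.

[7] N. Kolliopoulos, M. Larsson and Z. Zhang, *Propagation of chaos for point processes induced by particle systems with mean-field drift interaction*, arXiv:2303.11426.

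[8] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.

[9] A. Redlich, *Unbalanced allocations*, arXiv:1401.0223. Theorem numbers refer to this version. See also *A power-of-two-choices unbalanced allocation process*, SIAM J. Discrete Math. 31 (2017).

[10] R. Van Peski, *q-TASEP with position-dependent slowing*, arXiv:2112.03725.

[11] N. C. Wormald, *The differential equation method for random graph processes and greedy algorithms*, in Lectures on Approximation and Randomized Algorithms, PWN, 1999, 73–155.
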